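# The Price of Recourse: A Sharp Trade-off between Adversarial Robustness and Actionable Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that makes consequential decisions should resist small manipulations of its input, and it should leave rejected individuals an affordable way to be accepted. Krishna, Agarwal and Lakkaraju (2023) observed that adversarial training makes such recourse costlier and less often valid, and asked whether the two goals can be met together. We answer this question over all classifiers, with matching bounds. For $\ell_\infty$ attacks of radius $\epsilon$ in high dimension, guaranteeing everyone a recourse of $\ell_2$ cost $r$ raises the optimal robust risk, in the worst case, by $\exp(-\pi r^2/4\epsilon^2)$, up to factors polynomial in $r/\epsilon$. The smallest budget compatible with excess robust risk $\eta$ is therefore $(2/\sqrt\pi+o(1))\,\epsilon\sqrt{\log(1/\eta)}$. The underlying lower bound holds for every classifier on every distribution that is smooth at the scale of the attack. The upper bound is a post-processing of an arbitrary model and uses no data. We find the sharp constant for every pair of $\ell_q$ attack and $\ell_p$ cost. For $\ell_\infty$ attacks we also treat general separable convex costs, including immutable and one-directional features.

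## 1 Introduction

Lenders, employers and courts increasingly rely on learned classifiers, and two demands are commonly placed on them. *Adversarial robustness* asks that a small perturbation of an input should not produce a wrong decision (Madry et al. 2018). *Algorithmic recourse* asks that a rejected person be able to reverse the decision at moderate cost (Wachter, Mittelstadt and Russell 2018; Ustun, Spangher and Liu 2019). The first demand keeps the acceptance region away from unqualified individuals, while the second requires it to come close to all of them.

Krishna, Agarwal and Lakkaraju (2023) studied this tension for $\ell_\infty$ attacks and $\ell_2$ costs. In their experiments, cost rises and validity falls as the training radius grows. Their cost theorems give upper bounds on the size of the change, for particular recourse algorithms and model classes. Such bounds do not show that any loss is necessary, and they do not say how well a different model could do. It has thus remained open whether the trade-off belongs to the problem or to the training method.

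**Present work.** We define the *price of recourse* as the largest increase in optimal robust risk, over all distributions, caused by guaranteeing everyone a recourse of cost at most $r$. When the attack norm is $\ell_q$ and the cost norm is $\ell_p$ with $p<q$, we show that the price is $e^{-E}$ for an explicit exponent $E$, up to factors polynomial in $2+E$ (Theorem 4). The result holds in every dimension. Once there are at least $2E$ features, the standard cases are as follows.

| Attack | Cost | Exponent $E$ | Smallest budget with price $\eta\to0$ |
|---|---|---|---|
| $\ell_\infty$ | $\ell_2$ | $\pi r^2/(4\epsilon^2)$ | $\sim(2/\sqrt\pi)\,\epsilon\sqrt{\log(1/\eta)}$ |
| $\ell_\infty$ | $\ell_1$ | $r/\epsilon$ | $\sim\epsilon\log(1/\eta)$ |
| $\ell_2$ | $\ell_1$ | $r^2/(\pi\epsilon^2)$ | $\sim\epsilon\sqrt{\pi\log(1/\eta)}$ |

The trade-off is therefore inherent: on smooth data, no architecture, training procedure or recourse algorithm avoids it (Theorems 1 and 3). It is also mild. Any robust model can be modified, at excess robust risk $\eta$, so that everyone has a recourse within the budget above that changes only $O(\log(1/\eta))$ features (Theorem 2). Theorem 5 treats general separable convex costs, and Theorem 6 treats $p\ge q$.

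The lower bounds rest on one geometric fact. If every individual moves part of the way toward their cheapest recourse, by a common coordinatewise contraction of the remaining step, then no two individuals collide. This turns a population with cheap recourse into a population that can be attacked, with an explicit loss of volume.

## 2 Related Work

**Algorithmic Recourse.** Most methods search for a recourse under a fixed model. Some make the recourse itself stable under changes to the model (Upadhyay, Joshi and Lakkaraju 2021) or to the individual (Dominguez-Olmedo, Karimi and Schölkopf 2022). Ross, Lakkaraju and Bastani (2021) instead train and calibrate the model so that recourse exists with high probability. Their guarantee does not bound the resulting loss of accuracy or robustness.

**Adversarial Examples and Robustness.** Concentration of measure shows that an error region of non-negligible probability has a large neighborhood (Mahloujifar, Diochnos and Mahmoody 2019). That argument does not apply here, because an acceptance region of probability zero can offer recourse to everyone. Our smoothness assumption is a continuous form of the log-Lipschitz condition used by Gourdeau et al. (2019). Placing an accepted point near every input resembles the backdoors of Goldwasser et al. (2022), but our guarantee holds against an unbounded adversary who knows the model. The construction combines the coverings of Rogers (1957) with a random shift, a device familiar from hashing (Andoni and Indyk 2006).

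**Intersections between Adversarial ML and Model Explanations.** Pawelczyk et al. (2022) bound the distance between counterfactuals and adversarial examples. The closest work to ours is Krishna et al. (2023). Hardy, Yetukuri and Liu (2023) found experimentally that adaptive training radii soften the trade-off. We know of no earlier matching bounds over all classifiers.

**Volumes of Neighborhoods.** Shrinking Voronoi cells by a scalar factor is a classical way to compare neighborhoods of different radii in one norm (Kneser 1951; Stachó 1976). Jog (2020) applies such comparisons to robust risk. Lemma 1 allows nonlinear contractions, and so compares different norms without a loss in the dimension. The contractions we use are quantile maps, as in the standard map from Gaussian space to the cube and in Lehmann's (1988) comparison of location experiments. For $p=2$, the expectation in Theorem 1 is a weighted form of the Wills functional (Hadwiger 1975; Mourtada 2023). For convex sets, related comparisons with coordinate projections go back to Betke and McMullen (1983).

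## 3 Preliminaries

**Notation.** We write $|\cdot|$ for volume and $B_p^m$ for the closed unit $\ell_p$ ball in $\mathbb R^m$, with $B_p=B_p^d$. Logarithms are natural. Put
$$\gamma_p=\Gamma(1+1/p)\in[1/2,1],\qquad \beta_p=p^{1/p}\gamma_p,\qquad \gamma_\infty=\beta_\infty=1 .$$
A *model* is a Borel set $A\subseteq\mathbb R^d$ of accepted inputs. The data are $(X,Y)\in\mathbb R^d\times\{0,1\}$, where $1$ is the favorable label. We write $P_0=\Pr(Y=0)$, and $\mu$ for the law of $X$ given $Y=0$. Sums of Borel sets are analytic, hence measurable.

**Adversarially Robust Models.** For an $\ell_q$ attack of radius $\epsilon>0$, the robust risk is
$$R(A)=\Pr(Y=0,\ X\in A+\epsilon B_q)+\Pr(Y=1,\ X\in A^c+\epsilon B_q).$$
The *attack rate* $\alpha(A)=\mu(A+\epsilon B_q)$ is the fraction of class 0 that can gain acceptance by an attack. Thus $R(A)\ge P_0\,\alpha(A)$.

**Algorithmic Recourse.** Let $L$ be the set of affordable actions. Unless stated otherwise, $L=rB_p$ with $r>0$. An input $x$ *has recourse* if $x+\zeta\in A$ for some $\zeta\in L$. Define
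$$\mathrm{Cost}_A(x)=\inf_{a\in A}\|a-x\|_p,\qquad \mathrm{Val}(A)=\mu(A-L).$$
These are the best cost and the best validity within budget that any recourse algorithm can achieve. Individuals who are already accepted count as having recourse.

**Definition 1 (Price of recourse).** Let $R^*=\inf_AR(A)$, and let $R_L^*$ be the same infimum over models under which every $x\in\mathbb R^d$ has recourse. The price of recourse is
$$\Pi=\sup\,(R_L^*-R^*),$$
where the supremum is over all laws of $(X,Y)$. For $L=rB_p$ and $0<\eta<1$, put $r(\eta)=\inf\{r:\Pi\le\eta\}$.

**Definition 2 (Smooth distribution).** The law $\mu$ is *$\sigma$-smooth* if it has a density $\rho$ with $\rho(x')\ge\rho(x)e^{-\|x-x'\|_1/\sigma}$ for all $x,x'$.

Any distribution becomes $\sigma$-smooth when independent Laplace noise of scale $\sigma$ is added to each feature. Appendix A.2 also covers bounded features and Gaussian noise.

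**Definition 3 (Trade-off exponent).** For $1\le p<q\le\infty$, put
$$s=\frac1p-\frac1q,\qquad k_*=\Big(\frac{\beta_p\,r}{\beta_q\,\epsilon}\Big)^{1/s},\qquad k=\min(d,k_*),\qquad E=sk\log\frac{ek_*}{k}.$$
We always have $E\ge sk$. When $d\ge k_*$, the exponent $E=sk_*$ does not depend on $d$.

**Coverings.** A set is *periodic* if it is a finite union of translates of a full-rank lattice. We use the following theorem of Rogers (1957). For every convex body $H\subset\mathbb R^m$ there is a periodic set $\Lambda$, with $\nu$ points per unit volume, such that
$$\Lambda+H=\mathbb R^m,\qquad \nu|H|\le\theta_m:=C_0\,m\log(2m). \tag{1}$$
Here $C_0\ge2$ is an absolute constant. We set $\theta_0=1$.

## 4 Our Theoretical Analysis

We first bound the cost of recourse from both sides (Section 4.1), then bound its validity (Section 4.2), and finally combine the bounds (Section 4.3). Complete proofs are in Appendix A.

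### 4.1 Cost Analysis

Call $T(z)=(T_1(z_1),\dots,T_d(z_d))$ a *shrinkage* if each $T_i:\mathbb R\to\mathbb R$ is $C^1$ with $0<T_i'\le1$. Its Jacobian is $J(z)=\prod_iT_i'(z_i)$.

**Lemma 1 (Shrinking recourses causes no collisions).** *Let $c(z)=\sum_ic_i(z_i)$ with each $c_i:\mathbb R\to\mathbb R$ convex, and let $A$ be finite and nonempty. Let $a(x)$ minimize $c(a-x)$ over $a\in A$, with ties broken by a fixed order, and put $\zeta(x)=a(x)-x$. For every shrinkage $T$, the map*
$$\Psi(x)=a(x)-T(\zeta(x))$$
*is injective. If $\mu$ is $\sigma$-smooth and $T(\zeta(x))\in\epsilon B_q$ for all $x$ in a Borel set $S$, then*
$$\alpha(A)\ge\int_S J(\zeta(x))\,e^{-\|\zeta(x)-T(\zeta(x))\|_1/\sigma}\,d\mu(x). \tag{2}$$

*Proof sketch.* If two individuals with different targets collided, exchanging their targets would not increase their total cost. This contradicts the choice of targets. A change of variables gives (2). See Appendix A.1.

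**Theorem 1 (Cost lower bound for every model).** *Let $q=\infty$ and $1\le p<\infty$, and let $\mu$ be $\sigma$-smooth. Every nonempty model $A$ satisfies*
$$\alpha(A)\ \ge\ \mathbb E_\mu\exp\Big[-\Big(1+\frac{2\epsilon}\sigma\Big)\Big(\frac{\gamma_p\,\mathrm{Cost}_A(X)}{\epsilon}\Big)^p\Big].$$
*In particular, for $p=2$,*
$$\mathbb E_\mu\,\mathrm{Cost}_A(X)^2\ \ge\ \frac4\pi\cdot\frac{\epsilon^2}{1+2\epsilon/\sigma}\cdot\log\frac1{\alpha(A)} .$$

*Proof sketch.* The shrinkage with $T_i(0)=0$ and $T_i'(t)=e^{-|\gamma_pt/\epsilon|^p}$ maps all of $\mathbb R^d$ into $\epsilon B_\infty$. We apply Lemma 1 to it. See Appendix A.2.

*Implications:* A small attack rate forces a large average cost. The bound is non-asymptotic and involves neither the dimension nor any property of the model.

Next, we show how to add recourse to a given model.

**Lemma 2 (Robust risk of a shifted periodic set).** *Let $I$ be a set of $m$ features, let $Q\subset\mathbb R^m$ be compact, and let $\Lambda\subset\mathbb R^m$ be periodic with $\nu$ points per unit volume. Let $U$ be uniform on a period cell, and put $Z=\{x:x_I\in\Lambda+U+Q\}$. For every distribution, every model $A$ and every Borel set $G$,*
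$$\mathbb E_U\,R\big(A\cup(Z\cap G)\big)\le R(A)+P_0\,\nu\,|Q+\epsilon B_q^m| .$$

*Proof sketch.* Only class 0 can be harmed, and we average over the shift. See Appendix A.3.

**Theorem 2 (Cost upper bound for every model).** *Let $1\le p<q\le\infty$, and let $I$ be any set of $m=\lceil k\rceil$ features. There is a random set $Z$, independent of the model and the data, with the following properties.*

1. *Every input can reach $Z$ at cost at most $r$ by changing only features in $I$.*
2. *For every distribution, model $A$ and Borel set $G$,*
$$\mathbb E\,R\big(A\cup(Z\cap G)\big)\le R(A)+P_0\,e^2\sqrt m\,\theta_m\,e^{-E}.$$
3. *If $G$ is a nonempty union of closed $\ell_p$ balls of radius $r$, then $\mathrm{Cost}_{Z\cap G}(x)\le\mathrm{Cost}_G(x)+2r$ for every $x$.*

*Proof sketch.* We cover $\mathbb R^m$ by balls $rB_p^m$ and apply Lemma 2. The chosen $m$ nearly minimizes $|\epsilon B_q^m|/|rB_p^m|$. See Appendix A.4.

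*Implications:* Taking $G=\mathbb R^d$ gives everyone a recourse. Other choices of $G$ restrict the new targets to plausible or truly qualified profiles.

For example, let $A$ be a robust model, and let $G$ be the acceptance region of a non-robust model that satisfies the condition in part 3. Every half-space does. In the setting of Krishna et al., in high dimension and at excess robust risk $\eta$, everyone then has a recourse that is accepted by both the modified model and the non-robust one. Its cost exceeds the non-robust cost by at most $(4/\sqrt\pi+o(1))\,\epsilon\sqrt{\log(1/\eta)}$.

Appendix A.4 also gives a variant whose recourses take $O(m)$ arithmetic operations to compute, with a leading constant arbitrarily close to optimal.

### 4.2 Validity Analysis

We now fix the budget and bound the fraction of individuals who can be served, for every $p<q$ and every dimension.

**Theorem 3 (Validity upper bound for every model).** *Let $1\le p<q\le\infty$, let $\mu$ be $\sigma$-smooth, and put $N=1+ek$. Every model $A$ satisfies*
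$$\mathrm{Val}(A)\ \le\ eN\,\exp\Big(E+\frac{rN^{1-1/p}}{\sigma}\Big)\,\alpha(A).$$

*Proof sketch.* The quantile map from a density proportional to $e^{-|\gamma_pu|^p}$ to one proportional to $e^{-|\gamma_qu|^q}$ is a contraction. We use it at no more than $N$ scales. For each action in $rB_p$, one of these scales sends it into $\epsilon B_q$ with Jacobian at least $e^{-E-1}$. See Appendix A.5.

*Implications:* At a fixed budget, validity must tend to zero with the attack rate, however good the search algorithm is. When $1\le k_*\le d$, the second term in the exponent is $O_{p,q}(\epsilon/\sigma)\cdot E$.

### 4.3 Price of Recourse

The two preceding theorems match, which gives our main result.

**Theorem 4 (Sharp trade-off).** *Let $1\le p<q\le\infty$, $m=\lceil k\rceil$ and $N=1+ek$. For every distribution whose class 0 is $\sigma$-smooth,*
$$\max\Big\{R^*,\ \frac{P_0}{eN}\,e^{-E-rN^{1-1/p}/\sigma}\Big\}\ \le\ R_L^*\ \le\ R^*+P_0\,e^2\sqrt m\,\theta_m\,e^{-E}. \tag{3}$$
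*The upper bound holds for every distribution. Uniformly in $d$, $r$ and $\epsilon$,*
$$\log(1/\Pi)=E+O_{p,q}\big(\log(2+E)\big). \tag{4}$$
*As $\eta\to0$, uniformly over $d\ge s^{-1}\log(1/\eta)$,*
$$r(\eta)=(1+o(1))\,\frac{\beta_q}{\beta_p}\,\epsilon\,\Big(\frac{\log(1/\eta)}s\Big)^s. \tag{5}$$

*Proof sketch.* We combine Theorems 2 and 3 and let $\sigma\to\infty$. See Appendix A.6.

*Implications:* The table in Section 1 follows from $\beta_1=\beta_\infty=1$ and $\beta_2=\sqrt{\pi/2}$. Inequality (3) also describes each smooth distribution individually. If $\epsilon/\sigma\to0$ and $r/\epsilon\to\infty$ with $d\ge k_*$, then $R_L^*$ is within a factor of two of $R^*+P_0\,e^{-(1+o(1))E}$.

One may also require each recourse to stay valid under $\ell_q$ perturbations of radius $\epsilon'$. Theorem 4 then holds with $\epsilon+\epsilon'$ in place of $\epsilon$ in Definition 3 and in (5).

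In practice, costs weight the features, freeze some of them, and let others move in one direction only. The next theorem covers all of these cases.

**Theorem 5 (General separable costs).** *Let $q=\infty$. Let each $c_i:\mathbb R\to[0,\infty]$ be convex and lower semicontinuous, with $c_i(0)=0$ and $c_i(t)\to\infty$ as $|t|\to\infty$. Let $L=\{z:\sum_ic_i(z_i)\le r\}$, and let $L_I$ be its projection on the features $I$. Put*
$$M=\max_{I\subseteq\{1,\dots,d\}}\frac{|L_I|}{(2\epsilon)^{\#I}},$$
*where the empty set contributes $1$, and let $m$ be the size of a maximizer. Then*
$$\frac1{12M(2+\log M)}\ \le\ \Pi\ \le\ \frac{\theta_m}M .$$
*If Definition 1 requires only $\mathrm{Val}(A)\ge1-\delta$, where $0<\delta<1$, the lower bound is multiplied by $1-\delta$, and $\theta_m$ can be replaced by $3\log(3/\delta)$.*

*Proof sketch.* We apply Lemma 1 with $T_i'$ proportional to $e^{-\lambda c_i}$. Optimizing over $\lambda$ singles out a set of features whose volume ratio nearly equals the resulting bound. See Appendix A.7.

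*Implications:* Among all classifiers, it is nearly optimal to choose one set of features and place a covering in them. The best set is the one on which affordable actions most exceed attacks in volume.

Finally, we treat the remaining pairs of norms.

**Theorem 6 (The case $p\ge q$).** *Let $1\le q\le p\le\infty$.*

1. *If $p=q$ and $r\ge\epsilon$, then $(\epsilon/r)^d\le\Pi\le\theta_d\,(\epsilon/r)^d$.*
2. *If $d\to\infty$ and $\log(1/\eta)=o(d)$, then $r(\eta)=(1+o(1))\,\epsilon\,d^{1/p-1/q}$.*

*Proof sketch.* Part 1 uses a linear shrinkage. Part 2 uses Lemma 2 with a large $\ell_1$ ball as $Q$. See Appendix A.8.

*Implications:* At budgets up to $\epsilon d^{1/p-1/q}$, every affordable action is itself an attack. For $p\ge q$ in high dimension, this is asymptotically the only obstruction. For $p<q$, the additional factor $(\log(1/\eta))^s$ in (5) persists in every dimension.

## 5 Conclusion

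We determined, with sharp leading constants, how much recourse must cost if a classifier is to remain adversarially robust. The conflict reported by Krishna et al. (2023) affects every model on smooth data, but its unavoidable part is small. In their setting, a budget of about $1.13\,\epsilon\sqrt{\log(1/\eta)}$ is necessary and sufficient for a small excess robust risk $\eta$. It remains open whether gradient-based training can approach this bound, and what replaces it when actions propagate through a causal model.

## Appendix A: Proofs for Section 4

We use two reductions throughout.

**Finite models suffice.** Let $A$ be nonempty, and let $A_n$ consist of the first $n$ terms of a dense sequence in $A$. Then $\alpha(A_n)\le\alpha(A)$ and $\mathrm{Cost}_{A_n}\downarrow\mathrm{Cost}_A$. If $L$ lies in the interior of $L'$, then $A-L$ lies in the increasing union $\bigcup_n(A_n-L')$. It therefore suffices to prove Theorem 1 for finite models. The same holds for any validity bound that is continuous in $r$: apply it to $A_n$ with a budget $r'>r$, let $n\to\infty$, and then let $r'\downarrow r$.

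**From validity to price.** Let $\mathcal D_\sigma$ be the law in which $Y=0$ and the features are independent Laplace variables of scale $\sigma$. It is $\sigma$-smooth, with $R(A)=\alpha(A)$ and $R^*=R(\emptyset)=0$. Hence a bound $\mathrm{Val}(A)\le C\alpha(A)$ for all $A$ under $\mathcal D_\sigma$ gives $\Pi\ge1/C$.

### A.1 Proof for Lemma 1

Suppose $\Psi(x)=\Psi(x')$. Write $a,\zeta$ and $a',\zeta'$ for the corresponding targets and actions. If $a=a'$, then $T(\zeta)=T(\zeta')$, so $\zeta=\zeta'$ and $x=x'$.

Suppose $a\ne a'$, and put $v=a'-a=T(\zeta')-T(\zeta)$. By the mean value theorem, $v_i=t_i(\zeta_i'-\zeta_i)$ for some $t_i\in[0,1]$. Hence
$$\zeta_i+v_i=(1-t_i)\zeta_i+t_i\zeta_i',\qquad \zeta_i'-v_i=t_i\zeta_i+(1-t_i)\zeta_i' .$$
Convexity of each $c_i$ gives
$$c(\zeta+v)+c(\zeta'-v)\le c(\zeta)+c(\zeta').$$
On the other hand, $\zeta+v=a'-x$ and $\zeta'-v=a-x'$. Optimality gives $c(\zeta+v)\ge c(\zeta)$ and $c(\zeta'-v)\ge c(\zeta')$. One of these is strict, because the later of $a,a'$ in the fixed order is chosen only when it is strictly cheaper than the earlier one. This contradiction proves injectivity.

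On each Borel cell $\{x:a(x)=a\}$, the map $\Psi$ is the restriction of a $C^1$ diffeomorphism with Jacobian $J(\zeta(x))$. The images of the cells are disjoint, and $\Psi(S)\subseteq A+\epsilon B_q$. For any $\mu$ with a density $\rho$, it follows that
$$\alpha(A)\ge\int_{\Psi(S)}\rho=\int_S\rho(\Psi(x))\,J(\zeta(x))\,dx. \tag{6}$$
Since $\Psi(x)-x=\zeta(x)-T(\zeta(x))$, smoothness gives (2). ∎

### A.2 Proof for Theorem 1

Define
$$F_p(u)=\int_0^ue^{-|\gamma_pv|^p}\,dv .$$
This odd function maps $\mathbb R$ onto $(-1,1)$. Any $C^1$ function $\tau$ with $\tau(0)=0$ and $e^{-|\gamma_pu|^p}\le\tau'(u)\le1$, including $F_p$, satisfies
$$|u-\tau(u)|\le|u|\min\{1,|\gamma_pu|^p\}\le|\gamma_pu|^p/\gamma_p . \tag{7}$$
For the last step, consider $|\gamma_pu|\le1$ and $|\gamma_pu|>1$ separately.

Take $A$ finite, $c(z)=\|z\|_p^p$ and $T_i(u)=\epsilon F_p(u/\epsilon)$. Then $T(\mathbb R^d)\subset\epsilon B_\infty$. By (7) and $\gamma_p\ge1/2$,
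$$J(z)=e^{-(\gamma_p\|z\|_p/\epsilon)^p},\qquad \|z-T(z)\|_1\le2\epsilon\,(\gamma_p\|z\|_p/\epsilon)^p .$$
Inequality (2) with $S=\mathbb R^d$ is the first claim. The second follows from Jensen's inequality and $\gamma_2^2=\pi/4$. ∎

**Bounded features.** Suppose that $\mu$ lives on a product of intervals $\Omega$, that the smoothness condition holds for $x,x'\in\Omega$, and that $A\subseteq\Omega$. If $T(0)=0$, each $\Psi_i(x)$ lies between $x_i$ and $a_i(x)$, so $\Psi(\Omega)\subseteq\Omega$ and (2) still holds. Theorems 1 and 3 use only such shrinkages and therefore remain valid. This includes the uniform law on $[0,1]^d$, with $\sigma=\infty$.

**Gaussian noise.** Let $p=2$ and $q=\infty$, and let $\mu$ be any law convolved with $\mathcal N(0,\sigma^2I)$. For $0<\delta<1$, put $b=\sqrt{2\log(2d/\delta)}$. Then
$$\mathrm{Val}(A)\le\delta+\alpha(A)\exp\Big[\Big(1+\frac{2b\epsilon}\sigma\Big)\frac{\pi r^2}{4\epsilon^2}+\frac{r^2}{2\sigma^2}\Big].$$
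Both sides are affine in $\mu$, so it suffices to treat $\mu=\mathcal N(x_0,\sigma^2I)$ and finite $A$. The set $S=\{x:\|\zeta(x)\|_2\le r,\ \|x-x_0\|_\infty\le b\sigma\}$ has measure at least $\mathrm{Val}(A)-\delta$. On $S$, the displacement $v=\zeta-T(\zeta)$ satisfies $\|v\|_2\le r$ and $\|v\|_1\le2\epsilon\cdot\pi r^2/(4\epsilon^2)$. Moreover,
$$\log\frac{\rho(x+v)}{\rho(x)}\ge-\frac{b\|v\|_1}\sigma-\frac{\|v\|_2^2}{2\sigma^2}.$$
The claim now follows from (6).

### A.3 Proof for Lemma 2

Enlarging $A$ cannot increase the robust error on class 1. A point $x$ of class 0 becomes newly attackable only if $\Lambda+U$ meets $x_I-(Q+\epsilon B_q^m)$. The expected number of points of $\Lambda+U$ in this set is $\nu|Q+\epsilon B_q^m|$, which bounds the probability that they meet. Integrating over $x$ proves the lemma. ∎

### A.4 Proof for Theorem 2

Take $\Lambda$ from (1) with $H=rB_p^m$, and define $Z$ as in Lemma 2 with $Q=\{0\}$. Part 1 is the covering property.

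For part 3, each $g\in G$ lies in a ball of radius $r$ contained in $G$. By part 1 applied to its center, that ball contains a point of $Z$. This point lies in $Z\cap G$ and is within $2r$ of $g$.

For part 2, if $k_*<1$ then $E<1$, so the claimed excess is larger than $P_0$ and the bound is trivial. Assume $k_*\ge1$. The function $h(x)=\Gamma(1+x)(e/x)^x$ increases from $h(0)=1$, and Stirling's bound gives $h(m)\le e\sqrt m$. The volume formula for $\ell_p$ balls reads
$$|B_p^m|=\frac{(2\gamma_p)^m}{\Gamma(1+m/p)}=\frac{\big(2\beta_p(e/m)^{1/p}\big)^m}{h(m/p)} . \tag{8}$$
Therefore
$$\nu\,|\epsilon B_q^m|\le\theta_m\frac{|\epsilon B_q^m|}{|rB_p^m|}\le e\sqrt m\,\theta_m\Big(\frac m{ek_*}\Big)^{sm}.$$
If $k_*>d$, then $m=k=d$ and the last factor equals $e^{-E}$. Otherwise $m=\lceil k_*\rceil$ and $E=sk_*$. Using $\log x\le x-1$,
$$sm\log\frac m{ek_*}=-E+s\Big(m\log\frac m{k_*}-m+k_*\Big)\le-E+s\frac{(m-k_*)^2}{k_*}\le1-E .$$
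Lemma 2 completes the proof. ∎

**A fast variant.** Fix a block size $\ell\ge2$ and a covering $\Lambda_\ell$ from (1) for $B_p^\ell$. Suppose $\ell\le k_*\le d$. Put $b=\lfloor k_*/\ell\rfloor$ and $m=b\ell$, and let $\Lambda$ be the product of $b$ copies of $rb^{-1/p}\Lambda_\ell$. Then $\Lambda+rB_p^m=\mathbb R^m$, and (8) gives
$$\nu|\epsilon B_q^m|\le(e\sqrt\ell\,\theta_\ell)^b\Big(\frac m{ek_*}\Big)^{sm}\le\exp\Big[\ell-\Big(1-O\Big(\frac{\log\ell}{s\ell}\Big)\Big)E\Big].$$
A recourse is found by $b$ nearest-point searches in the fixed periodic set $\Lambda_\ell$. This takes $O_\ell(m)$ real arithmetic operations, including rounding. Taking $\ell$ large makes the leading constant arbitrarily close to optimal.

### A.5 Proof for Theorem 3

Take $A$ finite and $c(z)=\|z\|_p^p$. We construct at most $N$ shrinkages such that, for every $z\in rB_p$, one of them satisfies
$$T(z)\in\epsilon B_q,\qquad J(z)\ge e^{-E-1},\qquad \|z-T(z)\|_1\le rN^{1-1/p}. \tag{9}$$
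This suffices. Partition $A-rB_p$ according to the first shrinkage that satisfies (9) at $\zeta(x)$. One part has measure at least $\mathrm{Val}(A)/N$, and (2) applied to that part gives the theorem.

**Step 1: the maps.** Put $t=(k/k_*)^s\le1$. Either $t=1$ or $k=d$, so in both cases
$$\beta_p\,tr=\beta_q\,\epsilon\,k^s,\qquad t^de^{-sk}=e^{-E}. \tag{10}$$
For $q=\infty$, let $\tau=F_p$. For $q<\infty$, let $\tau=F_q^{-1}\circ F_p$, so that
$$\tau'(u)=\exp\big(-|\gamma_pu|^p+|\gamma_q\tau(u)|^q\big).$$
Let $W_a$ denote a Gamma variable of shape $a$ and scale $1$. For $u\ge0$, a substitution gives $F_p(u)=\Pr(W_{1/p}\le(\gamma_pu)^p)$. The variable $W_{1/p}$ is distributed as an independent sum $W_{1/q}+W_s$, so its quantiles are at least those of $W_{1/q}$. Hence
$$|\gamma_q\tau(u)|^q\le|\gamma_pu|^p. \tag{11}$$
For all $q$ we thus have $e^{-|\gamma_pu|^p}\le\tau'(u)\le1$. For $\lambda>0$, define the shrinkage $T^\lambda$ by $T^\lambda_i(u)=\tau(\lambda tu)/\lambda$.

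**Step 2: the scale when $q=\infty$.** Take $\lambda=1/\epsilon$. Then $T^\lambda$ maps into $\epsilon B_\infty$. By (10), $(\gamma_p\lambda tr)^p=sk\le N$, and $J(z)\ge t^de^{-sk}=e^{-E}$ on $rB_p$.

**Step 3: the scales when $q<\infty$.** Let $n=\lfloor N\rfloor$, so that $n\ge ek$. For $j=1,\dots,n$, define $\lambda_j$ by $(\gamma_q\lambda_j\epsilon)^q=j$. By (10) and the weighted AM–GM inequality,
$$u_j:=(\gamma_p\lambda_jtr)^p=\frac1p\,(qj)^{p/q}k^{1-p/q}\le j+sk .$$
Moreover, $u_j\le j$ whenever $j\ge(k/p)(q/p)^{p/(q-p)}$. This threshold is at most $ek$, since $(1+x)^{1/x}\le e$ for $x=(q-p)/p$. Thus $u_j\le u_n\le n$ for all $j\le n$.

Fix $z\in rB_p$. Put $w_0=0$ and
$$w_j=\sum_i|\gamma_q\tau(\lambda_jtz_i)|^q .$$
The sequence $w_j$ is nondecreasing, and $T^{\lambda_j}(z)\in\epsilon B_q$ exactly when $w_j\le j$. By (11), $w_n\le u_n\le n$. Let $j\ge1$ be the first index with $w_j\le j$. Then $w_j\ge w_{j-1}\ge j-1$, so the Jacobian of $T^{\lambda_j}$ satisfies
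$$J(z)\ge t^de^{-u_j+w_j}\ge t^de^{-sk-1}=e^{-E-1}.$$

**Step 4: the displacement.** Every scale used above satisfies $(\gamma_p\lambda tr)^p\le N$. If $t=1$, then (7) gives
$$\|z-T^\lambda(z)\|_1\le\frac{(\gamma_p\lambda r)^p}{\gamma_p\lambda}=r(\gamma_p\lambda r)^{p-1}\le rN^{1-1/p}.$$
If $t<1$, then $d=k\le N$, and $\|z-T^\lambda(z)\|_1\le\|z\|_1\le rd^{1-1/p}$. This proves (9). ∎

### A.6 Proof for Theorem 4

A model that gives everyone recourse has validity $1$. Theorem 3 and $R(A)\ge P_0\alpha(A)$ therefore give the lower bound in (3). For the upper bound, apply Theorem 2 with $G=\mathbb R^d$ to models whose risk tends to $R^*$, and choose a shift that does at least as well as the average.

Using $\mathcal D_\sigma$ with $\sigma\to\infty$, we obtain
$$\frac{e^{-E}}{eN}\le\Pi\le e^2\sqrt m\,\theta_m\,e^{-E}.$$
Since $k\le E/s$, this gives (4).

For (5), put $\ell=\log(1/\eta)$ and fix $0<\delta<1$. Note that $E=\max_{0<x\le d}sx\log(ek_*/x)$.

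- If $k_*=(1-\delta)\ell/s$, then $E=(1-\delta)\ell$. By (4), $\Pi>\eta$ for small $\eta$.
- If $k_*=(1+\delta)\ell/s$, then taking $x=\ell/s$ gives $E\ge(1+\log(1+\delta))\ell$. By (4), $\Pi<\eta$ for small $\eta$.

Since $\Pi$ is nonincreasing in $r=(\beta_q/\beta_p)\epsilon k_*^s$, equation (5) follows. ∎

**Stable recourses.** Suppose each target $a$ must satisfy $a+\epsilon'B_q\subseteq A$. For the upper bound, use $Q=\epsilon'B_q^m$ in Lemma 2. For the lower bound, let $A'$ be a countable dense subset of the admissible targets. Then $A'+(\epsilon+\epsilon')B_q\subseteq A+\epsilon B_q$, and $A'$ gives everyone recourse at every budget $r'>r$. Apply Theorem 3 to $A'$ with radius $\epsilon+\epsilon'$, and let $r'\downarrow r$.

### A.7 Proof for Theorem 5

**Upper bounds.** The case $m=0$ is trivial. Otherwise let $I$ be a maximizer. Since $c_i\ge0=c_i(0)$, the convex body $L_I$ is also the set of affordable actions supported on $I$. Apply (1) with $H=-L_I$, and then Lemma 2 with $Q=\{0\}$. This gives $\Pi\le\theta_m/M$.

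For validity $1-\delta$, replace $\Lambda+U$ by a Poisson process of intensity $\log(3/\delta)/|L_I|$. Each input lacks recourse with probability at most $\delta/3$. The expected mass of newly attackable inputs is at most $\log(3/\delta)/M$. By Markov's inequality, some realization has both the unserved fraction and the newly attackable mass at most three times these bounds.

**Lower bound, step 1: a bound for each $\lambda$.** For $\lambda>0$, define
$$D_i(\lambda)=\int e^{-\lambda c_i(u)}du,\qquad \psi(\lambda)=\sum_i\log\max\Big\{1,\frac{D_i(\lambda)}{2\epsilon}\Big\}.$$
The integrals are finite because each $c_i$ grows at least linearly. We claim that
$$\Pi\ge e^{-\lambda r-\psi(\lambda)}. \tag{12}$$
First suppose that all $c_i$ are finite. The shrinkage
$$T_i(u)=-\epsilon+\frac{\int_{-\infty}^ue^{-\lambda c_i(v)}dv}{\max\{1,D_i(\lambda)/2\epsilon\}}$$
maps into $\epsilon B_\infty$ and has $J(z)=e^{-\lambda c(z)-\psi(\lambda)}$. Fix $r'>r$. On the compact set $\{c\le r'\}$, whose interior contains $L$, the quantity $\|z-T(z)\|_1$ has a bound $C$ that does not depend on $\sigma$ or $A$. Lemma 1 and the reduction to finite models give
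$$\mathrm{Val}(A)\le e^{\lambda r'+\psi(\lambda)+C/\sigma}\alpha(A).$$
Use $\mathcal D_\sigma$, let $\sigma\to\infty$, and then let $r'\downarrow r$. This proves (12), with an extra factor $1-\delta$ if only validity $1-\delta$ is required.

For general $c_i$, use the finite convex functions $c_i^{(n)}(u)=\inf_v\{c_i(v)+n|u-v|\}$. They satisfy the hypotheses and increase to $c_i$. They enlarge $L$, which can only lower the price. Their integrals decrease to $D_i(\lambda)$ by dominated convergence, so (12) follows.

**Step 2: choosing $\lambda$ and the features.** Discard features with $D_i\equiv0$, which contribute nothing to $\psi$. For the others, let $b_i=-(\log D_i)'(\lambda)$. This is the mean of $c_i$ under the density $e^{-\lambda c_i}/D_i$. By convexity and $c_i(0)=0$, the function
$$\lambda D_i(\lambda)=\int e^{-\lambda c_i(u/\lambda)}du$$
is nondecreasing in $\lambda$. Hence $0\le b_i\le1/\lambda$.

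Choose $\lambda$ to minimize $\lambda r-\log\lambda+\psi(\lambda)$. A minimizer exists because this continuous function tends to infinity at both ends of $(0,\infty)$. The one-sided derivatives at the minimizer give
$$\sum_{i:\,D_i>2\epsilon}b_i\ \le\ r-\frac1\lambda\ \le\sum_{i:\,D_i\ge2\epsilon}b_i .$$
Start from $\{i:D_i>2\epsilon\}$ and add indices with $D_i=2\epsilon$ one at a time. Each addition raises the sum by at most $1/\lambda$. We therefore reach a set $I$ with
$$\bar t:=\frac1\lambda+\sum_{i\in I}b_i\in\Big[r-\frac1\lambda,\ r\Big],\qquad D_I:=\prod_{i\in I}D_i=(2\epsilon)^{\#I}e^{\psi(\lambda)}.$$

**Step 3: the volume of $L_I$.** For $t\ge0$, let $V(t)=|\{z\in\mathbb R^I:\sum_{i\in I}c_i(z_i)\le t\}|$, with $V\equiv1$ if $I$ is empty. By the Brunn–Minkowski inequality, $V$ is log-concave.

Draw $z$ from the density $\prod_{i\in I}e^{-\lambda c_i}/D_I$, and add an independent exponential variable of rate $\lambda$ to its cost. The sum has mean $\bar t$ and the log-concave density
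$$g(t)=\lambda e^{-\lambda t}V(t)/D_I,\qquad t\ge0 .$$
Jensen's inequality gives $\log g(\bar t)\ge\int g\log g$. The exponential law maximizes entropy on $[0,\infty)$ for a given mean, so $\int g\log g\ge-\log(e\bar t)$. Therefore
$$|L_I|=V(r)\ge V(\bar t)\ge D_I\frac{e^{\lambda\bar t-1}}{\lambda\bar t}\ge D_I\frac{e^{\lambda r-2}}{\lambda r}.$$
Put $x=\lambda r+\psi(\lambda)$. Since $x\ge\lambda r$, we have shown that $e^x\le e^2xM$. Taking logarithms and using $\log x\le x/e$ gives $x\le\frac e{e-1}(2+\log M)$. Hence $e^x\le12M(2+\log M)$, and (12) completes the proof. ∎

### A.8 Proof for Theorem 6

**Part 1.** The upper bound follows from (1) and Lemma 2 with $m=d$, $H=rB_p$ and $Q=\{0\}$.

For the lower bound, apply Lemma 1 with $T(z)=(\epsilon/r)z$. Use $c(z)=\|z\|_p^p$ if $p<\infty$, and $c(z)=\sum_i(|z_i|-r)_+$ if $p=\infty$. In both cases $\zeta(x)\in rB_p$ whenever $x$ has recourse. We obtain $\mathrm{Val}(A)\le(r/\epsilon)^de^{dr/\sigma}\alpha(A)$, and we let $\sigma\to\infty$.

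**Part 2.** If $r\le\epsilon d^{1/p-1/q}$, then $rB_p\subseteq\epsilon B_q$, so $\Pi=1$.

Now fix $0<\delta<1$ and let $r=\epsilon d^{1/p-1/q}/(1-\delta)$. Put $t=rd^{-1/p}$, $\kappa=4/\delta$ and $Q=\kappa\,d\,t\,B_1$. Then
$$tB_\infty\subseteq rB_p,\qquad Q+\epsilon B_q\subseteq(\kappa+1-\delta)\,d\,t\,B_1 .$$
Let $x$ be uniform in $(\kappa+1-\delta/2)\,d\,t\,B_1$. Each coordinate has density at most $1/(2\kappa t)$, so $\Pr(|x_i|<t)\le\delta/4$. By Markov's inequality, with probability at least $1/2$ no more than $\delta d/2$ coordinates satisfy $|x_i|<t$. On that event,
$$\sum_i(|x_i|-t)_+\le\|x\|_1-(1-\delta/2)\,d\,t\le\kappa\,d\,t,$$
which means that $x\in Q+tB_\infty$. Consequently,
$$\frac{|Q+\epsilon B_q|}{|Q+tB_\infty|}\le2\Big(\frac{\kappa+1-\delta}{\kappa+1-\delta/2}\Big)^d\le2e^{-\delta^2d/10}.$$
Apply (1) with $H=Q+tB_\infty$, and then Lemma 2. Everyone has recourse, and $\Pi\le2\theta_de^{-\delta^2d/10}$. This is below $\eta$ for large $d$. Since $\delta$ was arbitrary, the claim follows. ∎

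## Appendix B: Broader Impact and Limitations

The lower bounds allow an auditor to check whether a pair of robustness and recourse requirements can be met on smooth data. The upper bounds give a benchmark for the cost that a training method adds.

Our results concern the best achievable models. They do not describe the output of adversarial training, and we report no experiments. We assume real-valued features and costs that depend only on the change made. The polynomial factor in Theorem 4 is not determined, and it can matter when $r/\epsilon$ is small.

The acceptance regions added by Theorem 2 are thin, so a local search may miss them and the model owner should supply the recourse. Reaching such a region also need not make a person more qualified. Any use of the construction should restrict the targets through the set $G$ to profiles for which acceptance is justified.
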